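# The Sample Complexity of Gaussian Policy Search with Unlimited Reuse of Experience

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling lets a learning agent judge a policy by actions drawn from other policies. We ask how many actions the agent needs to find an $\varepsilon$-stationary policy when it may store and process its experience without limit. The policies are Gaussian with $p$ parameters, and the payment is an unknown bounded function. Evaluating one policy takes about $\varepsilon^{-2}$ actions, while variance-reduced policy gradient takes about $\varepsilon^{-3}$.

We prove that the optimal number is $\varepsilon^{-\alpha+o(1)}$, with $\alpha=(7+\sqrt{249})/10$ for $p=5$ and $\alpha=(5+\sqrt{97})/6$ for $p=6$. Both values come from one formula, which we prove to be a lower bound in every dimension. It is also exact for $p\le4$ and for $p\ge12$.

**Keywords:** Importance Sampling, Policy Search, Reinforcement Learning, Sample Complexity.

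## 1 Introduction

A reinforcement learning algorithm may keep all its observations and use them to judge policies it has never tried [13]. Wawrzyński and Pacut [15] isolated the estimation problem behind this idea. They weighted old samples by the inverse of the expected squared density ratio $\kappa$, with Gaussian policies as their main example. Such estimators are built to find a good policy from few actions. We ask how few actions suffice.

Variance-reduced policy gradient methods reach gradient norm $\varepsilon$ with $O(\varepsilon^{-3})$ samples [12, 16]. The matching lower bounds [3, 12] use a dimension that grows with $1/\varepsilon$. Montenegro et al. [9] obtain $\widetilde O(\varepsilon^{-2})$ by reusing all past trajectories, assuming that $\kappa$ is bounded. For Gaussian policies $\kappa(\theta,\theta')=\exp\|\theta-\theta'\|^2$, so this assumption excludes a search that must travel far.

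Stationary points in fixed dimension have been studied for exact oracles [5, 8, 14]. The closest result in spirit is that of Ou and Paudice [11]. For functions with Lipschitz gradient, they find the exponent $(\sqrt{13}-1)/2$ in dimension three and show that gradient descent has the optimal exponent from dimension six. Our agent sees only random actions and their payments, so it must also decide how accurately to evaluate each policy.

Our main result is the exact exponent for five and six parameters, where it is irrational. The optimal agent combines evaluations of widely different accuracy with random walks over the policies that passed a rough test.

Sec. 2 states the problem and the theorem. Sec. 3 reduces the problem to a lattice search. Sec. 4 presents the new procedure, and Sec. 5 gives an example that no agent can solve faster. Sec. 6 concludes. The longer proofs follow the references.

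## 2 Problem formulation

Let $\varphi(\cdot\,;\theta)$ be the density of $N(\theta,I)$ on $\mathbb R^p$. Let $d:\mathbb R^p\to[-1,1]$ be an unknown measurable *payment* function, and put

$$D(\theta)=\int d(a)\varphi(a;\theta)\,\mathrm da .$$

At each moment the agent chooses $\theta_t$, using the whole past and its own randomization. It then observes an *action* $a_t\sim\varphi(\cdot\,;\theta_t)$ and the payment $d(a_t)$. After $N$ actions it must name a parameter $\widehat\theta$ with

$$\|\nabla D(\widehat\theta)\|\le\varepsilon,\qquad D(\widehat\theta)\ge D(0)-\varepsilon. \tag{1}$$

The second condition excludes stationary policies that are worse than the initial one. Let $N_p(\varepsilon)$ be the least $N$ for which some agent achieves (1) with probability at least $2/3$ for every $d$.

For $4\le p\le12$, let $\gamma_p$ be the nonnegative root of

$$p\gamma^2+(p+8)\gamma=4(p-4). \tag{2}$$

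Put $\gamma_p=0$ for $p<4$ and $\gamma_p=1$ for $p>12$.

**Theorem 1** *For every fixed $p$, as $\varepsilon\to0$,*

$$\varepsilon^{-(2+\gamma_p)+o(1)}\le N_p(\varepsilon)\le\varepsilon^{-3+o(1)}.$$

*If $p\le6$ or $p\ge12$, then $N_p(\varepsilon)=\varepsilon^{-(2+\gamma_p)+o(1)}$.*

| $p$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| $2+\gamma_p$ | 2 | 2.278 | 2.475 | 2.620 | 2.732 | 2.820 | 2.892 | 2.951 | 3 |

We write $|\cdot|$ for the maximum norm and $\mathcal E$ for expectation. The symbols $O$, $\lesssim$ and $\asymp$ hide constants independent of $\varepsilon$ and $d$, and $\widetilde O$ also hides logarithmic factors. "With high probability" means up to an inverse power of the problem size, as large as we wish.

## 3 Basic Search Procedures

Actions $a_1,\dots,a_k$ drawn from $\varphi(\cdot\,;z)$ give the importance sampling estimator

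$$\widehat D_z(\theta)=\frac1k\sum_{i=1}^k d(a_i)\frac{\varphi(a_i;\theta)}{\varphi(a_i;z)}. \tag{3}$$

It evaluates all policies near $z$ at once, with error of order $k^{-1/2}$. This suggests the following discrete problem.

A *landscape* is a function $V:\mathbb Z^p\to\mathbb R\cup\{-\infty\}$ whose set of finite points is known. Restricting $V$ to a set means putting $V=-\infty$ elsewhere. Points at distance one are neighbors. A *$k$-peak* is a finite point $x$ whose neighbors all have value at most $V(x)+k$.

A *probe* of precision $h\ge1$ returns $\widehat V_h(x)$, within $h$ of $V(x)$, and *costs* $h^{-2}$. The answers are arbitrary but fixed in advance. We round precisions down to powers of two and remember all answers. Thus the total cost spent at any one point is $O(1)$.

An *$r$-ascent* from a finite point $x$ is a procedure that works within distance $O(r)$ of $x$ and returns $x'$ with $V(x')\ge V(x)$. It reports either that $V(x')\ge V(x)+r$ or that $x'$ is an $O(1)$-peak. An exponent $\gamma\in(0,1]$ is *attainable* if, for all $r$, there are $r$-ascents that use precisions $O(r)$ and have expected cost $\widetilde O(r^\gamma)$ on every landscape.

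All our procedures are always correct, and randomness affects only their cost. Since the cost per point is bounded, events that hold with high probability may be assumed when we bound expected cost.

**Proposition 1** *If $\gamma$ is attainable, then $N_p(\varepsilon)=\widetilde O(\varepsilon^{-2-\gamma})$.*

Proof: See the Appendix.

The exponent $1$ is attainable. Probe all neighbors at precision $1$, and move whenever the estimate improves by at least $3$. This gives the general upper bound in Theorem 1.

### Search in a known set

To *select at precision $h$* among some candidates, starting from $x$, probe all of them and $x$. Take the best estimated candidate if its estimate exceeds that of $x$ by at least $2h$, and otherwise keep $x$. The result $x_1$ satisfies $V(x_1)\ge V(x)$, and every candidate has value at most $V(x_1)+4h$.

The next lemma adapts the random warm start of Aldous [1].

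**Lemma 1** *Let $\gamma$ be attainable, and let $V$ be restricted to a known finite set $B$. From any finite point $x$, one can find an $O(1)$-peak no worse than $x$ at expected cost $\widetilde O(|B|^{\gamma/(4+2\gamma)})$.*

Proof: Let $h^{4+2\gamma}=|B|$. Select $x_1$ at precision $h$ among $\widetilde O(h^{2+\gamma})$ uniform points of $B$. With high probability, at most $h^{2+\gamma}$ points have value above $V(x_1)+4h$.

Run a $9h$-ascent from $x_1$ to $x_2$, stopping if it reports a peak. Explore the component $B'$ of $x_2$ in $\{\widehat V_h\ge\widehat V_h(x_2)-2h\}$. Its values exceed $V(x_1)+4h$, so $|B'|\le h^{2+\gamma}$.

Select $x_3$ in $B'$, starting from $x_2$. A $5h$-ascent from $x_3$, restricted to $B'$, must report a peak. All outside neighbors of $B'$ are worse than $x_2$, so this is also a peak of $V$. Each operation costs $\widetilde O(h^\gamma)$. ■

Apply the lemma to $V(y)-|y-x|$ on the ball of radius $\lceil r\rceil$ about $x$. A peak on the boundary gains $r$, and an interior peak is an $O(1)$-peak of $V$. Hence, for $p\le4$, if $\gamma$ is attainable then so is $4\gamma/(4+2\gamma)$. Iteration gives the upper bound of Theorem 1 for $p\le4$.

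## 4 Balanced Search

In higher dimensions, exploration at fine precision is too expensive. Rough probes are cheap, but they also accept many useless points. We show that a set of good points can be enclosed by mostly rough probes, unless random walks started elsewhere would easily find it.

Let $G$ be a finite graph of bounded degree, and let $L\ge1$. An *$L$-walk* runs in continuous time. It crosses each incident edge at rate $1$, marks its position at rate $L^{-1}$, and stops at rate $L^{-2}$. For $A\subset G$, let $\psi_A(y)$ be the probability that a walk from $y$ marks a point of $A$. The *basin size* of $A$ is

$$\operatorname{bas}(A)=\sum_{y\in G}\psi_A(y).$$

**Lemma 2** *Given $x\in A$, one can find a set $B\ni x$ with no neighbor in $A\setminus B$. The procedure reads $\widetilde O(\operatorname{bas}(A)+L)$ neighbor lists of $G$, including those of $B$. It makes $\widetilde O(\operatorname{bas}(A)/L)$ tests of membership in $A$.*

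Proof: See the Appendix. The argument combines the local cuts of Andersen, Chung and Lang [2] with the perceptron mistake bound [10], in a graph form related to [7].

### A phase

We now build an $r$-ascent from $x$, called a *phase*. It uses:

- precisions $1\le h\le H$ with $20h\le r$, and a number $b\ge1$;
- a subroutine that performs a $20h$-ascent and moves at most $10h/\sigma$, for a constant $\sigma\le1$;
- a box $Q\ni x$ of side $O(r)$, possibly a single point.

As in Ekeland's principle [6], we penalize distance. Put

$$W(y)=V(y)-\sigma\operatorname{dist}(y,Q),\qquad \Omega=\{y:\operatorname{dist}(y,Q)\le\lceil r/\sigma\rceil\}.$$

Let $G\subset\Omega$ contain every $y\in\Omega$ with $V(y)\ge V(x)$. Suppose a test of membership in $G$ costs $O(H^{-2})$. Put $L=(H/h)^2$, and let $\ell$ be a sufficiently large logarithmic factor.

1. Draw a Poisson sample of $G$ with intensity $\ell/(H^2b)$ per point. Start an $L$-walk from each sampled point. Select $x_1$ for $W$ among all marks, at precision $h$.
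2. Run the subroutine for $V$ from $x_1$ to $x_2$. Return $x_2$ if it is reported as a peak or lies outside $\Omega$.
3. Apply Lemma 2 to $x_2$ and $A=\{y\in G:\widehat W_h(y)\ge\widehat W_h(x_2)-2h\}$, obtaining $B$.
4. Apply Lemma 1 to $W$ restricted to $B$, starting from $x_2$. Return the result.

**Lemma 3** *Let $\gamma$ be attainable. A phase is an $r$-ascent. Apart from the Poisson sample and the subroutine, its expected cost is*

$$\widetilde O\Big(\frac{|G|}{bh^4}+b+(H^2b)^{\gamma/(4+2\gamma)}\Big). \tag{4}$$

*If the phase reports a gain, an $r$-ascent from any point of $Q$ at least as good as its output needs only operations 3 and 4. The first term of (4) is then absent.*

Proof: A walk has expected cost $O(L^2/H^2+L/h^2)=O(H^2/h^4)$. This gives the first term.

The number of walks marking a fixed set is Poisson, with mean $\ell/(H^2b)$ times its basin size. The sets $G\cap\{W>s\}$ are nested. So, with high probability, the unmarked set $G\cap\{W>W(x_1)+4h\}$ has basin size at most $H^2b$.

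Unless the subroutine reports a peak, $W(x_2)\ge W(x_1)+10h$, so this set contains $A$. Operation 3 therefore costs $\widetilde O(b)$ and gives $|B|=\widetilde O(H^2b)$. Lemma 1 gives the last term.

Every neighbor of $B$ in $\Omega\setminus B$ has $W<W(x_2)$. Thus operation 4 returns an $O(1)$-peak of $W$ on $\Omega$. If it is interior, it is an $O(1)$-peak of $V$. Any point on or beyond the boundary with $W\ge V(x)$ has $V\ge V(x)+r$.

For the last assertion, the new starting point has $W\ge W(x_2)$ and can replace $x_2$. ■

The number $b$ balances the cost of the walks against the cost of enclosing what they missed. Nesting the phases gives the main upper bound.

**Proposition 2** *For $p=5$ and $p=6$, every $\gamma\in(\gamma_p,1]$ is attainable.*

Proof: See the Appendix.

Equation (2) has a simple interpretation. In an ascent of height $n$, a budget $b$ buys about $u=n^2b$ rough probes. They suffice to explore a set of $u$ points, or to hit such a set in a ball of volume $R^p=u^2$. Lemma 1 finishes the search within the same budget when $b=u^{\gamma/(4+2\gamma)}$. Requiring $(n/R)b=n^\gamma$ gives (2). The proof must show that unexpectedly large sets $G$ do not spoil this count.

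## 5 An Example

We construct a random payment function with a narrow rising ridge. The ridge crosses nested terraces, each slightly lower than the ridge itself. They hide it from rough evaluations. Unpredictable paths [4] were used for lower bounds on stationary points in [5].

Fix $5\le p\le12$, and put $q=p-1$, $\gamma=\gamma_p$, $\beta=2/(4+\gamma)$ and $\rho=1-\gamma(1-\beta)$. Equation (2) says that $p\rho=4+2\gamma\beta$.

We use the scales $n,n^\beta,\dots,g_*=n^{\beta^k}$, with $k\ge1$ fixed and $n\to\infty$. For a scale $g$, define

$$R=g^\rho,\qquad m=\lceil g/R\rceil,\qquad U=g^{4+2\gamma},$$

$$r=(U/g)^{1/q},\qquad \tau=\max(g,U^{1/q}),\qquad w=(U/\tau)^{1/(q-1)}.$$

Primes refer to the next scale $g'=g^\beta$. Substitution gives

$$\begin{gathered}m\asymp(g/g')^\gamma=(r/R)^q,\qquad U'=g^2g'^{\gamma}=R^{p/2},\\ \tau'\le R\le r\le\min(g,w),\qquad w\le\tau.\end{gathered} \tag{5}$$

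### The path

Write points of $\mathbb R^p$ as $(t,y)$ with $y\in\mathbb R^q$, and call $t$ time. We define a path $c(t)\in\mathbb R^q$ of speed at most $1/2$. All random choices are independent.

A *tour* of scale $g$ from $z$ has $m+1$ slots of equal deterministic length $\asymp R$. In slot $i$, the path moves linearly, in a fixed time, to

$$z^{(i)}=z+\operatorname{fold}(R\xi_1+\dots+R\xi_i).$$

Here the $\xi_i$ are uniform in $[-1,1]^q$, and fold reflects each coordinate into $[-r,r]$. If $i\le m$, the path then waits for a uniform time in $[0,R]$ and performs a room of scale $g'$. It rests until the slot ends.

A *room* of scale $g$, begun at time $s$ at the point $z$, has three parts.

- **(a)** The path rests for time $Cr$. If $g\ne g_*$, it then performs a tour of scale $g$ and moves its first coordinate back to $z_1$, in a fixed time $\asymp r$. It rests for one more unit of time.
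- **(b)** In time $2w$, it moves linearly by $w\zeta$, where $\zeta$ is uniform in $\{0\}\times[-1,1]^{q-1}$.
- **(c)** It waits for a uniform time in $[0,\tau]$ and then increases its first coordinate at speed $1/2$. This part lasts $\tau+200$ in total.

A room has deterministic duration $O(\tau)$, so by (5) it fits into its slot. Rooms of scale $g_*$ are called *leaves*.

The whole path rests at $0$ until time $3$. It then performs a tour of scale $n$, ending at time $T\asymp n$, and rests afterwards.

### The function

Each room has half-widths $\omega_1(t),\dots,\omega_q(t)$. Initially they all equal $\min(2(t-s),Cr)$. In the last unit of time of (a), $\omega_1$ falls linearly to $30$. During (b), the other half-widths grow at unit speed. Afterwards they are constant.

We choose $C$, from the smallest scale upwards, so that during (a) the path and the boxes of all inner rooms stay within $Cr/2$ of $z$. Let $e$ be the time $100$ units before the room ends. Put

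$$\Gamma(t,y)=\max\Big(0,\ t-e,\ \max_i\big(|y_i-z_i|-\omega_i(t)\big)\Big).$$

With $\Lambda=2T$, let $F$ be the maximum of the following functions:

- the *background*, $-|t|-40$;
- one *terrace* for each room, $2s-t-40-\Lambda\Gamma(t,y)$;
- the *ridge*, $T-|t-T|-4(|y-c(t)|-10)_+-\Lambda(|y-c(t)|-20)_+$.

The *flat part* of a room is the set $\{\Gamma=0\}$. Finally, put

$$\widetilde F(t,y)=F(t,y)-\frac{|y|}4,\qquad f(a)=\frac{\max(\widetilde F(a/\lambda),-4T)}{8T}, \tag{6}$$

where $\lambda$ is a large multiple of $\sqrt{\log T}$. The payment $d$ will be a fine pattern of signs with local mean $f$.

**Proposition 3** *For every $p$, $N_p(\varepsilon)\ge\varepsilon^{-(2+\gamma_p)+o(1)}$.*

Proof: See the Appendix.

Propositions 1–3 and the two attainability observations in Sec. 3 prove Theorem 1.

## 6 Summary

We determined the exponent of Gaussian policy search with unlimited reuse of experience for $p\le6$ and $p\ge12$. For five and six parameters it is irrational. In these dimensions, search is polynomially harder than evaluation and polynomially easier than the policy gradient rate suggests.

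For $7\le p\le11$, the exponent remains undetermined between $2+\gamma_p$ and $3$. Our bounds count actions only, and their constants depend on $p$.

## Appendix

### Proof of Proposition 1

**Step 1.** We bound the error of (3). On the cube $|\theta-z|\le2$, each $\theta$-derivative of the density ratio has bounded second moment. Each derivative of $\widehat D_z-D$ therefore has mean square $O(1/k)$. Sobolev embedding gives

$$\mathcal E\sup_{|\theta-z|\le2}\big(|\widehat D_z-D|+\|\nabla\widehat D_z-\nabla D\|\big)=O(k^{-1/2}). \tag{7}$$

**Step 2.** We simulate an ascent. Suppose the peaks it reports are $k_0$-peaks. Put $\delta=\varepsilon/(12k_0)$, $n=3/\delta$ and

$$V(z)=\delta^{-1}\max_{|\theta-z|\le1/2}D(\theta).$$

Answer a probe of precision $h$ by the median of $O(\log n)$ independent estimates, each using $O(n^2/h^2)$ actions. These answers may be regarded as drawn in advance. By (7), with probability at least $0.9$ all answers within distance $O(n)$ of $0$ are accurate.

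An $n$-ascent from $0$ must report a peak $z$, since the range of $V$ is less than $n$. By Markov's inequality, it finishes within $\widetilde O(n^{2+\gamma})$ actions with probability at least $0.9$.

**Step 3.** We locate the policy. Let $\theta_0$ attain the maximum that defines $V(z)$. Then $D(\theta_0)\ge D(0)$, and $D\le D(\theta_0)+k_0\delta$ on the Euclidean unit ball about $\theta_0$.

Hence $D(\theta)-2k_0\delta\|\theta-\theta_0\|^2$ has an interior maximum on this ball. At that point, $\|\nabla D\|\le\varepsilon/3$ and $D\ge D(\theta_0)$.

A further $O(\varepsilon^{-2})$ actions make the error in (7) at most $\varepsilon/5$, with probability at least $0.9$. Output a point of the cube satisfying

$$\|\nabla\widehat D_z\|\le\frac{2\varepsilon}3,\qquad \widehat D_z\ge\max_{|\theta-z|\le1/2}\widehat D_z(\theta)-\frac{2\varepsilon}5.$$

The interior maximum qualifies, and every qualifying point satisfies (1). ■

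### Proof of Lemma 2

If the component of $x$ has at most $L$ vertices, return it. Otherwise work in this component. We denote

1. $\Delta$, the degree bound;
2. $M=\mathcal L+L^{-2}I$, where $\mathcal L$ is the graph Laplacian;
3. $f_X=L^{-1}M^{-1}\mathbf 1_X$, for a vertex set $X$;
4. $\eta=1/(2+\log_2|G|)$.

**Step 1.** We show that $M^{-1}(y,y)\le4L$. Take a connected set of $\lceil L\rceil$ vertices containing $y$. For any function $v$, this set has a vertex $y'$ with

$$v(y')^2\le\|v\|^2/L\le L\langle v,Mv\rangle.$$

Cauchy–Schwarz along a path gives $(v(y)-v(y'))^2\le L\langle v,Mv\rangle$. Hence $v(y)^2\le4L\langle v,Mv\rangle$. Now take $v=M^{-1}\mathbf 1_{\{y\}}$.

**Step 2.** We construct a set $B(X)\supset\{f_X\ge2\eta\}$. Start from $w=0$ and iterate the monotone contraction

$$w(y)\leftarrow\frac{\big(L^{-1}\mathbf 1_X(y)-\eta L^{-2}+\sum_{y'\sim y}w(y')\big)_+}{\deg y+L^{-2}}.$$

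This reads only the neighbor lists of $X$ and of the support of the limit $w$. The limit satisfies $Mw\ge L^{-1}\mathbf 1_X-\eta L^{-2}$, with equality on its support.

Since $M^{-1}$ has nonnegative entries, $w\ge f_X-\eta$. The sum of $Mw$ over the support is nonnegative, so $|\operatorname{supp}w|\le L|X|/\eta$.

For $v=\min(w,\eta)$, we have $\langle v,\mathcal Lv\rangle\le\langle v,Mw\rangle\le\eta|X|/L$. By Cauchy–Schwarz,

$$\sum_{\text{edges }yy'}|v(y)-v(y')|\le\sqrt\Delta\,|X|.$$

Averaging over $s\in(0,\eta)$ gives a set $B(X)=\{w>s\}$ with at most $\sqrt\Delta|X|/\eta$ boundary edges.

**Step 3.** We define the procedure. Keep a list of points of $A$, beginning with $x$. Whenever a dyadic block of positions in the list is completed, construct $B(X)$ for the points $X$ of that block. Let $B$ be the union of the list and all these sets.

While $B$ has an untested outside neighbor, test it, and append it to the list if it lies in $A$. At termination, $B$ has no neighbor in $A\setminus B$.

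If the final list has $k$ points, the blocks have total size at most $k/\eta$. By Step 2, we have read $\widetilde O(Lk)$ neighbor lists and made $\widetilde O(k)$ tests.

**Step 4.** We bound $k$. The current list $X$ is a disjoint union of at most $1/\eta$ completed blocks. A new point $y$ lies outside their sets, so $f_X(y)\le2$. Appending it increases $\langle f_X,Mf_X\rangle$ by

$$2f_X(y)/L+M^{-1}(y,y)/L^2\le8/L.$$

The first-step equation of the walk is $M\psi_A=L^{-1}\mathbf 1_A(1-\psi_A)$. Put $a=\operatorname{bas}(A)/L$. Summing the equation gives $\sum_A(1-\psi_A)=a$. Pairing it with $\psi_A$ gives $\langle\psi_A,M\psi_A\rangle\le a/L$. For the final list, therefore,

$$k-a\le\sum_{y\in X}\psi_A(y)=L\langle f_X,M\psi_A\rangle\le\sqrt{8ka}.$$

Thus $k\le10a$. ■

### Proof of Proposition 2

Let $\gamma\in(\gamma_p,1]$ be attainable, and call its ascents *old*. We build a cheaper $n$-ascent from $x_0$, for large $n$. Fix an integer $J\ge3$ and denote

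1. $\beta=2/(4+\gamma)$ and $a=\gamma/(4+2\gamma)$;
2. $b_0=n^{\gamma\beta}$ and $u=n^2b_0$, so that $u^a=b_0$;
3. $R=u^{2/p}=n^\rho$ and $m=n/R$, where $\rho\le0.96$;
4. $K=m^{1/J}$ and $g=n/K$.

**Step 1.** We check that

$$m^{p-3+8/p}\,u\le b_0^2R^4,\qquad m^{p-1}\le R^2. \tag{8}$$

In exponents, these say $(p-3+8/p)(1-\rho)\le4(\rho-\beta)$ and $(p-1)(1-\rho)\le2\rho$. As $\gamma$ grows, $\rho$ grows and $\beta$ falls, so it suffices to check $\gamma=\gamma_p$.

| $p$ | $\beta$ | $\rho$ | first inequality | second inequality |
|---|---|---|---|---|
| 5 | 0.4675 | 0.8520 | $0.533<1.538$ | $0.592<1.704$ |
| 6 | 0.4469 | 0.7374 | $1.138<1.162$ | $1.313<1.475$ |

In particular, $m^{p-2}u\le b_0^2R^4$.

**Step 2.** We construct a set $S$ with a cheap membership test. Let $\sigma_0>0$ be a small constant and put $W_0(y)=V(y)-\sigma_0|y-x_0|$.

In the ball of radius $3n/\sigma_0$ about $x_0$, draw a Poisson sample of intensity $\ell/(m^{p-1}u)$. Select $x_1$ for $W_0$ at precision $g$. Then run an old $20g$-ascent for $V$ to $x_2$. Here and below, a reported peak of $V$ ends the whole procedure.

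For small $\sigma_0$, we have $W_0(x_2)\ge W_0(x_1)+10g$. Let $S$ consist of the points of the ball whose estimate of $W_0$, at precision $g$, is at least that of $x_2$ minus $3g$. These points have $W_0>W_0(x_1)+4g$. So, with high probability,

$$|S|\le m^{p-1}u. \tag{9}$$

The set $S$ contains all points of the ball with $W_0\ge W_0(x_2)-g$. This step costs $\widetilde O(g^\gamma+K^2mb_0)$.

**Step 3.** We define a *stage*, which is an $R$-ascent made of $J$ nested phases. Phase $i=0,\dots,J-1$ uses

$$H_i=gK^{-i},\qquad r_i=RK^{-2i/p},$$

$$G=\{y\in\Omega\cap S:\widehat V_{H_i}(y)\ge\widehat V_{H_i}(x)-2H_i\},$$

where $x$ is its starting point. Note that $H_i\ge H_{J-1}=R$. For $i<J-1$, the subroutine is phase $i+1$, and $h=r_{i+1}/20$.

Partition the lattice into cubes of side $\lceil R\rceil$. Phase $0$ takes the cube containing $x$ as $Q$, and uses $b=b_0$. When a cube is visited again, we use the last assertion of Lemma 3. Thus walks and inner phases occur only at first visits.

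The other phases take $Q=\{x\}$. Each first draws a Poisson sample of $G$ with intensity $\ell/(H_i^2b_0)$. With high probability, its size gives an estimate $Z$ with $|G|+u\le Z\lesssim|G|+u$.

- For $0<i<J-1$, use $b=b_0+\sqrt Z/h^2$.
- In the last phase, use $h=Z^{1/(4+2\gamma)}$, $b=h^\gamma$, and an old ascent as the subroutine. If $20h>r_{J-1}$, replace this phase by an old $r_{J-1}$-ascent.

Always $b\ge b_0$, so $(H_i^2b)^a\le b_0(b/b_0)^a\le b$. Apart from Poisson samples, (4) bounds the cost of a middle phase by $\widetilde O(b_0+\sqrt Z/h^2)$. The last phase, including its subroutine, costs $\widetilde O(Z^a)$.

**Step 4.** We define the whole ascent. For $\nu\in\{1,K,\dots,m/K\}$, a *survey of scale $\nu$* is centered at the current point $z$. It draws a Poisson sample of intensity $\ell/(\nu^{p-1}u)$ within distance $\nu R+C_1R$ of $z$, where $C_1R$ bounds the reach of a stage. Among the sampled points in $S$, it selects at precision $R$ for $V(y)-\sigma_0|y-z|$, and moves to the result.

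Its *residual set* consists of the points of $S$ in this ball whose penalized value exceeds the selected one by more than $4R$. With high probability, it has at most $\nu^{p-1}u$ points.

Make an initial survey at each scale. Before each stage, renew surveys until, for every $\nu$, the current point is within $\nu R$ of the latest center of scale $\nu$. After every move, probe at precision $1$, and stop when a total gain of $n$ is certified.

Every survey move gains at least $\sigma_0$ times its length. For small $\sigma_0$, a stage gains at least $\sigma_0$ times its length plus $R/2$. Hence there are $O(m)$ stages and $O(m/\nu)$ surveys of scale $\nu$.

Moreover, $W_0$ never decreases between moves, and $R=o(g)$. So $S$ contains every point within the reach of a stage that is no worse than its start. This is the condition on $G$ required by Lemma 3.

**Step 5.** We bound the sampling costs. Each Poisson sample is drawn in a box and tested first for membership in $S$. Finer probes are made only on survivors.

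By (8) and (9), a survey costs $\widetilde O(\nu u/g^2+m^{p-1}/R^2)=\widetilde O(\nu K^2b_0)$. A sample in phase $i$ costs

$$\widetilde O\Big(\frac{r_i^p}{H_i^2b_0g^2}+\frac{|S\cap\Omega|}{H_i^4b_0}\Big)=\widetilde O\Big(K^4b_0+\frac{|S\cap\Omega|}{R^4b_0}\Big).$$

The regions reached from distinct cubes have bounded overlap. The sizes $|S\cap\Omega|$ therefore sum to $O(|S|)$, and $|S|/(R^4b_0)\le mb_0$.

The same estimate bounds the first term of (4) in phase $0$, up to a factor $O(K^2)$. All these costs, together with the rest of phase $0$, total $\widetilde O(K^4mb_0)$.

**Step 6.** We bound the sizes of $G$ in the inner phases. Fix $i\ge1$ and put $t=H_i/R\ge1$. Points of $G$ are at most $4tR$ worse than the start of their stage. Each stage has a surplus of $R/2$ over the distance penalty. Thus there is a constant $C_2$ such that $G$ lies in the residual set of any current survey made at least $C_2t$ stages earlier.

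Assign each first visit the smallest scale $\nu$ whose current survey is that old. If there is none, assign it $\nu=m$ and use $S$ as the residual set.

For $\nu>1$, the survey of scale $\nu/K$ is then fewer than $C_2t$ stages old. So $O(Ktm/\nu)$ visits have scale $\nu$, and this bound also holds for $\nu=1$. By bounded overlap, their sizes $|G|$ sum to $O(m\nu^{p-2}u)$. Cauchy–Schwarz, summed over the $J+1$ scales, gives

$$\sum\sqrt Z\lesssim m\sqrt{Kt\,m^{p-3}u}.$$

In a middle phase, $h\asymp R(t/m)^{2/p}$. Hence (8) yields

$$\sum\frac{\sqrt Z}{h^2}\lesssim\sqrt K\,mb_0\,t^{1/2-4/p}\le\sqrt K\,mb_0.$$

In the last phase, $t=1$. Since $(p-1)a\le1$, Hölder's inequality gives

$$\sum Z^a\lesssim\sum_\nu\frac{Km}\nu(\nu^{p-1}u)^a\lesssim Kmb_0.$$

**Step 7.** We conclude. The total cost is $\widetilde O\big((n/K)^\gamma+K^4n^{\Psi(\gamma)}\big)$, where $n^{\Psi(\gamma)}=mb_0$, that is,

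$$\Psi(\gamma)=1-\frac4p+\Big(1-\frac2p\Big)\frac{2\gamma}{4+\gamma}.$$

By (2), $\Psi(\gamma)<\gamma$ whenever $\gamma>\gamma_p$.

Suppose the infimum $\gamma^*$ of the attainable exponents exceeds $\gamma_p$. Fix $J$ with $\Psi(\gamma^*)+4/J<\gamma^*$, and take an attainable $\gamma$ sufficiently close to $\gamma^*$. Since $n^{0.04/J}\le K\le n^{1/J}$, both terms of the cost have exponent below $\gamma^*$. This is a contradiction. ■

### Proof of Proposition 3

We first treat $5\le p\le12$, in the notation of Sec. 5. Call a function in the definition of $F$ *active* where it attains the maximum. Three facts follow from the definitions:

- within distance less than $20$ of $c(t)$, only the ridge is active;
- beyond distance $21$, the ridge is inactive;
- a terrace is active only where $\Gamma<1$.

**Step 1.** We find ascent directions. Fix $(t^0,y^0)$ with $|y^0-c(T)|>16$. We construct $v=(v_0,\dots,v_q)$ with $|v|\le2$ and

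$$\partial_v\widetilde F\ge1/2\quad\text{almost everywhere in the unit ball about }(t^0,y^0). \tag{10}$$

For $i\ge1$, put $v_i=2\operatorname{sign}(c_i(t^0)-y_i^0)$ if $|c_i(t^0)-y_i^0|>5$, and put $v_i=0$ otherwise. Wherever $|y_i-c_i(t)|\ge7$ in the ball, $v_i$ points towards the path. For $|v_0|\le1$, the distance $|y-c(t)|$ thus has derivative at most $-3/2$ wherever it exceeds $10$.

The term $-|y|/4$ has derivative at least $-1/2$. There are three cases.

*(i) $|y^0-c(t^0)|\le15$.* Then $|t^0-T|>1$, and only the ridge is active. With $v_0=\operatorname{sign}(T-t^0)$, its derivative is at least $1$.

*(ii) $|y^0-c(t^0)|>15$ and $|t^0|\le1$.* Here $c=0$ and no terrace is active. Take $v_0=0$. Then $\partial_vF\ge0$, and $-|y|/4$ has derivative $1/2$.

*(iii) $|y^0-c(t^0)|>15$ and $|t^0|>1$.* Take $v_0=-\operatorname{sign}t^0$. The background and the ridge have derivative at least $1$. The same holds for an active terrace if $\partial_v\Gamma\le0$, which we now check.

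An active terrace has $t-s\ge5$, since otherwise the point is within $14$ of the path. Consequently $\omega_i(t)\ge|c_i(t)-z_i|+7$, except possibly for $i=1$ in part (c). If coordinate $i$ attains the maximum in $\Gamma$, then $v_i$ points towards $z_i$. The derivative of that term is $-2+\omega_i'\le0$. The term $t-e$ also decreases.

Consider the remaining case, coordinate $1$ in part (c). Here $\omega_1=30$ and $c_1\ge z_1$. If the ball meets $\{\Gamma<1\}$ and $z_1+25<y_1^0<c_1(t^0)$, change $v_1$ to $0$. With this rule, $|y_1-z_1|$ does not increase where it attains the maximum in $\Gamma$.

When the change is made, $c_1'=1/2$ throughout the ball. So $c_1-y_1$ has derivative $-1/2$, and the ridge still has derivative at least $1$. All enclosing terraces are flat on the ball and are unaffected. This proves (10).

**Step 2.** We bound conditional variances. Number the leaves $j=1,\dots,M$. By (5), $M\asymp(n/g_*)^\gamma$, and a room of scale $g$ contains $O(g^\gamma)$ leaves. Let $\mathcal F_j$ be generated by the choices made up to the start of leaf $j$. We claim that, for every $x=(t,y)$,

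$$\sum_j\operatorname{Var}\big(F(x)\mid\mathcal F_j\big)\lesssim g_*^3. \tag{11}$$

The $j$-th term vanishes until the initial rest of leaf $j$ is over. For later times, compare $F$ with the maximum $F_j$ of the background and the terraces begun no later than that leaf. The function $F_j$ is $\mathcal F_j$-measurable.

The two differ only if $x$ is *covered*, meaning that $|y-c(t)|\le21$ or that $\Gamma(x)<1$ for a later room. In the flat part of a room containing leaf $j$, the difference is at most $2(t-s)+40$. Everywhere it is at most $2T+40$.

Assign the $j$-th term to the smallest room that contains leaf $j$ and has $x$ in its flat part. If there is none, assign it to the outermost tour. At most one room of each scale receives terms. A leaf receives at most $O(\tau^2)=O(g_*^3)$.

We show that each other recipient, of scale $g$, receives $O(1)$. Let leaf $j$ lie in slot $i$ of its tour. We use the standard density bound for a reflected random walk. Given $z^{(i)}$, the coordinates of $z^{(i+l)}$, $l\ge1$, are independent, and each has density at most

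$$O\big(R^{-1}l^{-1/2}+r^{-1}\big). \tag{12}$$

Also, given everything before part (b) of an inner room, its final point has density $O(1/U')$.

*Time $t$ lies in slot $i$.* The point $x$ is outside the flat part of this slot's room. It can be covered only by the path leaving that room in part (c), or resting afterwards. This has probability $O\big(1/(\tau'w'^{\,q-1})\big)=O(1/U')$.

*Time $t$ lies in slot $i+l$, with $l\ge1$.* For the outermost tour, we include times after $T$ in the last slot. Condition on everything before part (b) of the preceding room. Covering requires $|y-z^{(i+l-1)}|\lesssim R$, and its conditional probability is $O(1/U')$, for the following reasons.

- While moving, the path is a fixed convex combination of two independent points. Their densities are $O(1/U')$ and $O(R^{-q})\le O(1/U')$. Its resting positions obey the same bound.
- The new room, with its path and inner rooms, covers volume $O(g'r'^{\,q}+\tau'w'^{\,q-1})=O(U')$. Its position in space and time is independent of its shape and has density $O(R^{-p})$. By (5), $U'/R^p=1/U'$.

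By (12), the covering probability given $\mathcal F_j$ is therefore $O\big((l^{-q/2}+1/m)/U'\big)$.

During the tour, the squared difference is $O(g^2)$, and each slot has $O(g'^{\gamma})$ leaves. Since $q\ge4$, the two cases contribute $O(g^2g'^{\gamma}/U')=O(1)$ in total.

*Time $t$ follows the tour of a room.* Only the path can cover $x$. Its last $q-1$ coordinates are those of $z^{(m+1)}$, plus an independent displacement. By (12), the covering probabilities, summed over the leaves, are at most a constant times

$$g'^{\gamma}R^{1-q}+g^\gamma r^{1-q}\le2g^{-2}.$$

Here we used $R^{q-1}\ge R^{p/2}=g^2g'^{\gamma}$ and $r^{q-1}=U/(gr)\ge g^{2+\gamma}$. This suffices when $t-s\lesssim g$.

If $t-s$ exceeds a large multiple of $g$, then $\tau=w$. The displacement from (b) is then uniform in a cube of side $\gtrsim t-s$. The contribution is $O\big(g^\gamma(t-s)^{3-q}\big)=O(1)$. This proves (11).

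**Step 3.** We pass to payments. Let $D_f$ be the Gaussian average of the function $f$ in (6), and note that $|f|\le1/2$. The function $\widetilde F$ is $O(T^2)$-Lipschitz. Choose $\lambda$ so that a standard normal vector has length above $\lambda$ with probability at most $T^{-3}$. We have

$$-40\le\widetilde F(t,y)+|t|+|y|/4\le2T.$$

If the unit ball about $\theta/\lambda$ meets $\{\widetilde F\le-4T\}$, this gives $D_f(\theta)\le-1/4+o(1)$. On the other hand, $D_f(0)\ge-o(1)$. At all other points to which (10) applies, $\|\nabla D_f(\theta)\|\gtrsim1/(T\lambda)$.

Take $\varepsilon=c_0/(T\lambda)$ with a small constant $c_0$. Suppose $D$ and its gradient are uniformly within $\varepsilon$ of those of $D_f$. Then every $\widehat\theta=\lambda(t,y)$ satisfying (1) has $|y-c(T)|\le16$.

To obtain such a $D$, divide each unit cube into small cells. Given $f$, let $d$ be an independent sign on each cell, with mean equal to $f$ at the cell's center.

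A unit cube with mesh $\eta$ contributes a bias $O(T^2\eta)$ to $D-D_f$ and its gradient. It also contributes $\eta^{-p}$ independent centered terms, each of norm $O(\eta^p)$ in a Sobolev Hilbert space embedded in $C^1(\mathbb R^p)$. Their sum has expected norm $O(\eta^{p/2})$. Choose deterministic meshes, decreasing at infinity, so that all these errors sum to at most $\varepsilon/20$. The required closeness then holds with probability at least $0.95$.

An agent using $N$ actions can be simulated by requesting a sign whenever it first meets a cell. We obtain a procedure that requests at most $N$ signs, conditionally independent with means $f(a)$, at points $a$ of its choice. It locates $c(T)$ to within $16$ with probability at least $0.6$.

**Step 4.** We bound $N$. Put $v_j(a)=\operatorname{Var}(f(a)\mid\mathcal F_j)$. By (6) and (11), $\sum_jv_j(a)\le\Sigma$ for a deterministic $\Sigma=O(g_*^3/T^2)$. Hence some $j$ satisfies

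$$\mathcal E\sum_i v_j(a_i)\le N\Sigma/M,$$

where the sum runs over the requested points. Stop the procedure before this sum would exceed $b=10N\Sigma/M$. By Markov's inequality, it still succeeds with probability at least $0.5$.

Let $P$ be the joint law of the path and this stopped run. Let $P_0$ be the corresponding law when the signs have means $\mathcal E(f(a)\mid\mathcal F_j)$. Under $P_0$, the run and the path are conditionally independent given $\mathcal F_j$. The last step of the outermost tour is still undetermined, so success under $P_0$ has probability $O(n^{-\rho q})\le0.1$.

For signs with means $\mu,\mu'\in[-1/2,1/2]$, the relative entropy is at most $\frac43(\mu-\mu')^2$. The chain rule and the conditional independence give

$$\operatorname{KL}(P_0\|P)\le\frac43\,\mathcal E_0\sum_i v_j(a_i)\le\frac43b.$$

Pinsker's inequality now forces $b\ge0.24$. Thus

$$N\gtrsim\frac{MT^2}{g_*^3}\gtrsim n^{2+\gamma-4\beta^k}.$$

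Since $n=\varepsilon^{-1+o(1)}$ and $k$ is arbitrary, the claim follows for $5\le p\le12$.

**Step 5.** We treat the other dimensions. A payment may ignore some coordinates, so $N_p$ is nondecreasing in $p$. This covers $p>12$.

For $p\le4$, use $f(a)=\frac12\sin(a_1-s)$ with $s\in\{0,20\varepsilon\}$, and choose signs as in Step 3. For small $\varepsilon$, the two sets $\{\|\nabla D_f\|\le2\varepsilon\}$ are disjoint. Each sign carries relative entropy $O(\varepsilon^2)$, so $N\gtrsim\varepsilon^{-2}$. ■
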